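# Variable sample size methods for nonconvex finite sums: the price of reusing a sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable sample size methods minimize an average of $N$ functions by evaluating a sub-sample whose size is adapted along the run. The classical methods order the components at random once and always use an initial segment of that ordering. Later master-worker methods draw the sample anew from time to time. We determine how much this difference matters. Let the components be bounded from below, possibly nonconvex, with $L$-Lipschitz gradients. Let the initial optimality gap be at most $\Delta$, and put $K=L\Delta/\varepsilon^2$.

When the dimension is unrestricted and one ordering is used, the worst-case number of component evaluations needed to find an $\varepsilon$-stationary point is $N+\min\{K^2,NK\}$, up to logarithmic factors. Thus for $K\ge N$ no feedback rule, line search or variance reduction improves on full-sample gradient descent by more than such factors. With $R$ orderings the complexity is $N+\sqrt N K+\min\{K^2/R,NK\}$, again up to logarithms, where the necessity of the middle term is a known result. For large $K$ we also show that every method that cycles through a single random shuffle needs nearly $NK$ visits.

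The lower bounds come from fixed smooth functions that force any method to record in its iterates which workers it has used. Their dimension is exponential in a polynomial of $N$ and $K$. Some growth of the dimension is necessary: in dimension $n$, we give a feedback rule that needs one ordering and, up to logarithms, $N+n\sqrt NK$ evaluations.

**Key words:** Variable sample methods; Finite sums; Non-convex cost functions; Lower bounds; Feedback; Fingerprinting codes.

## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where the $f_i$ are smooth and bounded from below. They need not be convex or similar to each other. Each $f_i$ is held by a worker, and a master looks for an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

Variable sample size methods try to save work by evaluating only $N_k\le N$ components at iteration $k$. The sizes may follow a schedule [9], or rise and fall with the observed progress [5, 15, 16]. In the latter works the sample is generated once, and iteration $k$ uses its first $N_k$ members.

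Bajović, Jakovetić, Krejić and Krklec Jerinkić [4] carry this feedback over to a master-worker system. The master broadcasts an activation probability, and the active set is drawn anew whenever that probability changes. They motivate the new mechanism by its ease of implementation. They prove asymptotic stationarity for every outcome with bounded iterates, observe savings in experiments, and leave the full complexity open. This raises two questions. How much can any control of the sample size save? And is drawing the sample anew only a convenience?

Existing complexity theory does not separate these mechanisms. Let $K=L\Delta/\varepsilon^2$, where $L$ is the Lipschitz constant of the component gradients and $\Delta$ bounds the initial gap. Gradient descent uses $O(NK)$ evaluations. Methods that draw fresh samples at every step use $O(N+\sqrt NK)$ [8, 17]. Peng, Tang and Jia [19] recently proved that this is optimal for individually smooth components, even when workers can be addressed freely. As far as we know, theirs is also the best lower bound for general methods based on one random ordering.

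Larger lower bounds are known for deterministic methods on convex sums [24], but there the adversary knows the order of the queries. The single-shuffle bounds of [20] concern plain stochastic gradient descent. In the other direction, Jin, Karmarkar, Sidford and Wang [13] show that samples can be reused extensively in convex problems.

We prove the following. Suppose the master may order the workers at random $R$ times, and may otherwise choose points and sample sizes in any way. If the dimension is unrestricted, the optimal number of evaluations is, up to powers of $\log(NK)$,

$$N+\sqrt N K+\min\Big\{\frac{K^2}{R},\ NK\Big\}. \tag{2}$$

The necessity of the last term and the matching upper bound are new. The necessity of the middle term is taken from [19], and is not needed when $R=1$. For $R=1$ and $K\ge N$, expression (2) has the order of the cost of gradient descent. The last term falls to the level of the middle one when $R$ reaches $K/\sqrt N$. The upper bound is attained by a predetermined schedule. So, in the worst case with known $L$ and $\Delta$, redrawing is worth up to a factor $\sqrt N$, while feedback on the sample size is worth at most logarithmic factors.

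The lower bound follows from a statement that does not refer to any sampling mechanism (Theorem 3.3). It says that a function fixed before the run can act like an adversary who learns which workers are being used and then makes them uninformative. The same statement shows that, once $K/\log(NK)$ exceeds a constant times $N\log N$, cycling through a single random shuffle requires nearly $NK$ visits, whatever the method.

The hard functions have exponentially large dimension. We complement them with a feedback rule that needs only one ordering and saves a factor of about $\sqrt N/n$ in dimension $n$, when $K$ is large.

The proofs use several earlier ideas. Chains of hidden coordinates are standard [7, 24]. Identifying a member of a sample from an output is the purpose of fingerprinting codes [6, 23]. Tracing of this kind has been applied to adaptive data analysis [11, 22] and to convex learning [3]. Functions that make gradient descent overfit, or encode its sample in its iterates, appear in [1, 18, 21]. Those constructions rely on the update rule. Here the method is arbitrary and sees exact gradients, so it could differentiate the tracing procedure in order to evade it. Our main technical contribution is a smooth tracing procedure that reveals nothing about unused workers and creates no premature stationary points.

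**Paper organization.** Section 2 presents the model and two algorithms. Section 3 analyzes them and derives the lower bounds from Theorem 3.3. Section 4 proves that theorem, and Section 5 concludes.

Throughout, $N\ge2$, $K\ge2$, $\mathcal N=\{1,\dots,N\}$ and $\lambda=\log(NK)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

## 2 Model and algorithms

We start from $x_0=0$ and call $(f_1,\dots,f_N)$ an *instance* if the following assumptions hold.

**A 1.** *Each $f_i$ is bounded from below and has an $L$-Lipschitz gradient.*

**A 2.** *$f(0)-\inf f\le\Delta$.*

The master knows $N$, $L$, $\Delta$ and $\varepsilon$. A *draw* produces a uniformly random ordering of the workers, independent of the past, and shows it to the master. In a *round*, the master chooses a point $x$ and a size $N_k\ge1$. The first $N_k$ workers of the current ordering then return $(i,f_i(x),\nabla f_i(x))$.

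The cost of a run is $\sum_kN_k$. We charge one unit for each reply, even if only the function value is used. Memory, computation and private randomness are free, and all choices may depend on all earlier replies.

Let $\mathcal C_R$ be the smallest budget for which, in every dimension, some method with at most $R$ draws stays within the budget and returns an $\varepsilon$-stationary point with probability at least $2/3$ on every instance.

The case $R=1$ describes the nested samples of [5, 15, 16]. A reconfiguration in [4] amounts to a new draw followed by a binomial choice of the size. Hence the model covers every method in that architecture that draws its active set at most $R$ times, with line search trials counted as rounds.

Both algorithms first convert an ordering into a sequence $I_1,I_2,\dots$ of workers. Suppose that $d$ distinct workers have appeared so far. With probability $d/N$, the next entry is a uniformly chosen one of them. Otherwise it is the worker in position $d+1$. Since the ordering is uniform, the entries are independent and uniform on $\mathcal N$. Moreover, $I_1,\dots,I_m$ lie among the first $m$ workers.

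For $k\ge1$, let $2^{j(k)}$ be the largest power of two dividing $k$, and let $k'=k-2^{j(k)}$. Algorithm 1 uses a dyadic form of variance reduction, as in [2, 25]. It reserves the cheap front of the ordering for the most frequent corrections.

**ALGORITHM 1.** *A predetermined schedule with $R$ draws*

**S0** Set $\alpha=\varepsilon/(20L)$, $\bar k=\lceil160K\rceil$ and $k=0$. Let $P$ be the smallest power of two with $P\ge\max\{\bar k/R,\sqrt N\}$. Let $h\ge0$ be the smallest integer with $2^hP\ge N$.

**S1** If $P$ divides $k$, make a draw and form its sequence $I$. Cut the beginning of $I$ into consecutive segments $j=0,\dots,h-1$ of lengths $hP2^{j-1}$.

**S2** If $2^h$ divides $k$, set $g_k=\nabla f(x_k)$.

**S3** Otherwise let $j=j(k)$ and take the next $h4^j$ unused entries of segment $j$. Let $g_k$ be $g_{k'}$ plus the average of $\nabla f_i(x_k)-\nabla f_i(x_{k'})$ over these entries.

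**S4** Set $x_{k+1}=x_k-\alpha g_k/\|g_k\|$, or $x_{k+1}=x_k$ if $g_k=0$. Increase $k$ by one, and go to S1 if $k<\bar k$.

**S5** Return a uniformly chosen point among $x_0,\dots,x_{\bar k-1}$.

Since $2^h\le P$, at most $P/2^{j+1}$ iterations between two draws have $j(k)=j<h$. So the segments are long enough. Segment $j$ ends before position $hP2^j$, and S3 therefore needs two rounds of size $\min\{N,hP2^j\}$.

Algorithm 2 reuses the same workers throughout. It rounds each estimate at random, and enlarges the sample only while the result of the rounding is in doubt. The rounding is a form of correlated sampling [14], and its use to remove dependence on a sample follows [12].

Let $B(y,\rho)$ be the closed ball with center $y$ and radius $\rho$, empty if $\rho<0$. For each $k$ the master takes an independent unit-rate Poisson process on $\mathbb R^n\times[0,\infty)$. We write $Y_k(B)$ for the location of its first arrival in a ball $B$, which is uniform on $B$.

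**ALGORITHM 2.** *Feedback with one draw*

**S0** Take $\alpha$ and $\bar k$ as above. Set $h=\lceil\log_2\bar k\rceil$ and $\gamma=L\alpha/\sqrt h$. Make one draw, form $I$, and set $g_0=\nabla f(0)$.

**S1** At iteration $k\ge1$, try the sizes $m=1,2,4,\dots$ smaller than $N$. Let $\hat\mu$ be the average of $\nabla f_i(x_k)-\nabla f_i(x_{k'})$ over $I_1,\dots,I_m$, and let $\rho=C_02^{j(k)}L\alpha\sqrt{\lambda/m}$. Accept $Y_k(B(\hat\mu,\gamma+\rho))$, and stop trying, if it lies in $B(\hat\mu,\gamma-\rho)$.

**S2** If no point was accepted, compute $\mu_k=\nabla f(x_k)-\nabla f(x_{k'})$ and accept $Y_k(B(\mu_k,\gamma))$.

**S3** Let $g_k$ be $g_{k'}$ plus the accepted point. Update the iterates and choose the output as in Algorithm 1.

## 3 Complexity analysis

### 3.1 Upper bounds

**Theorem 3.1.** *Let A1–A2 hold. Algorithm 1 makes at most $R$ draws, uses $O(K)$ rounds, and returns an $\varepsilon$-stationary point with probability at least $3/4$. Its cost, and hence $\mathcal C_R$, is at most*

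$$N+C\lambda^2\big(\sqrt NK+\min\{K^2/R,\,NK\}\big).$$

*Proof.* There are $\lceil\bar k/P\rceil\le R$ draws and at most $2\bar k$ rounds. Let $e_k=g_k-\nabla f(x_k)$. The entries used in S3 are independent of those used earlier, and $\|x_k-x_{k'}\|\le2^j\alpha$. So $e_k-e_{k'}$ has conditional mean zero and second moment at most $L^2\alpha^2/h$. At most $h$ passages from $k$ to $k'$ lead to a multiple of $2^h$, where the error vanishes. Therefore

$$E\|e_k\|^2\le L^2\alpha^2. \tag{3}$$

Smoothness gives $f(x_{k+1})\le f(x_k)-\alpha\|\nabla f(x_k)\|+2\alpha\|e_k\|+L\alpha^2/2$. Summing over $k$, we find that the output $\hat x$ satisfies

$$E\|\nabla f(\hat x)\|\le\frac{\Delta}{\alpha\bar k}+\frac52L\alpha\le\frac\varepsilon4 .$$

Markov's inequality gives the success probability.

Step S2 costs at most $N+\bar k\min\{N,P\}$ in total. Step S3 occurs only if $P<N$. For each $j<h$ it occurs at most $\bar k/2^j$ times, at a cost of at most $2hP2^j$ each time. Its total cost is thus at most $2h^2P\bar k$. The bound follows from $h\le\log_2N$ and $P\le2\max\{\bar k/R,\sqrt N\}$. ■

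**Theorem 3.2.** *Let A1–A2 hold in dimension $n$, and let $C_0$ be a large enough constant. With probability at least $2/3$, Algorithm 2 returns an $\varepsilon$-stationary point at a cost of at most $N+C\lambda^2n\sqrt NK$.*

*Proof.* Consider the reference run that accepts $Y_k(B(\mu_k,\gamma))$ at every iteration. Its errors are sums of at most $h$ martingale differences of norm at most $\gamma$. So (3) holds, and this run succeeds with probability at least $3/4$.

The reference run is independent of $I$. Along it, the vectors averaged in S1 are independent and have norm at most $2^{j(k)}L\alpha$. By McDiarmid's inequality and a union bound, with probability at least $23/24$ we have $\|\hat\mu-\mu_k\|\le\rho$ for all $k$ and $m$. On this event

$$B(\mu_k,\gamma-2\rho)\subseteq B(\hat\mu,\gamma-\rho)\subseteq B(\mu_k,\gamma)\subseteq B(\hat\mu,\gamma+\rho)\subseteq B(\mu_k,\gamma+2\rho).$$

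Any accepted point then equals $Y_k(B(\mu_k,\gamma))$, and the two runs coincide by induction.

Furthermore, size $m$ is rejected only if the first arrival in the largest of these balls misses the smallest. In the reference run this has probability at most $4n\rho/\gamma$. A rejection causes a further cost of at most $4m$. On the event above, the cost after S0 is therefore bounded by a random variable with mean at most

$$\sum_{k=1}^{\bar k-1}\Big(2+C\sum_m n2^{j(k)}\sqrt{h\lambda m}\Big)\le Cn\lambda\sqrt N\,h\bar k .$$

This variable exceeds $24$ times its mean with probability at most $1/24$, which completes the proof. ■

### 3.2 Lower bounds

Our main tool concerns a more generous protocol. A *free method* chooses, in each round $k$, any point and any set $\mathcal N_k\subseteq\mathcal N$, and receives the replies of all workers in $\mathcal N_k$.

A *rule* assigns to every finite sequence $v$ of workers a set $U_v\subseteq\mathcal N$ of size $\lceil N/2\rceil$. A sequence $(i_1,\dots,i_T)$ is *admissible* if $i_d\in U_{(i_1,\dots,i_{d-1})}$ for all $d$. A rule can be read as the strategy of an adversary who sees which workers have been used and then silences half of the population.

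**Theorem 3.3.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds with $T=\lfloor c_1K/\lambda\rfloor$. For every rule there is a distribution on instances, in a dimension $n\le\exp((NK)^C)$, with this property. For every randomized free method with at most $2^{NK}$ rounds, with probability at least $0.9$, either the output is not $\varepsilon$-stationary, or there are rounds $k_1<\dots<k_T$ and workers $i_d\in\mathcal N_{k_d}$ such that $(i_1,\dots,i_T)$ is admissible.*

**Remark.** The instance is chosen before the run, independently of the method and of all draws. The theorem implies that a method which succeeds with probability $2/3$ on every instance has a run containing an admissible sequence of length $T$.

The proof is in Section 4. We first derive the main result.

**Theorem 3.4.** *For instances satisfying A1–A2 in unrestricted dimension, and for every $R\ge1$,*

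$$\mathcal C_R\ \ge\ c\Big(N+\min\Big\{\frac{K^2}{R\lambda^2},\ \frac{NK}{\lambda}\Big\}\Big).$$

*Proof.* For the first term, choose a worker $i^*$ and a sign uniformly at random. On $\mathbb R$, let $f_i(x)=Lx^2/2\pm N\sqrt{2L\Delta}\,x\,\mathbf 1_{\{i=i^*\}}$. This is an instance, and no point is $\varepsilon$-stationary for both signs. A method with budget $N/4$ misses $i^*$ with probability at least $3/4$, and its output is then independent of the sign. It fails with probability at least $3/8$, so $\mathcal C_R>N/4$. This also settles the case $T=0$.

Now let $T\ge1$. We may assume that the budget is below $NK$, so that Theorem 3.3 applies. Choose $U_v$ to avoid the last $\lfloor N/2\rfloor$ entries of $v$. Any $\lfloor N/2\rfloor+1$ consecutive entries of an admissible sequence are then distinct.

Take a run containing such a sequence. Cut the sequence wherever a new draw occurs, and cut further into pieces of length at most $\lfloor N/2\rfloor+1$. This can be done with at most $R+2T/N$ pieces.

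A piece of length $a$ consists of distinct workers, so they occupy distinct positions in one ordering. They reply in distinct rounds, and each of these rounds costs at least the position of its worker. The piece therefore costs at least $a^2/2$. By the Cauchy–Schwarz inequality, the run costs at least

$$\frac{T^2}{2(R+2T/N)}\ \ge\ \min\Big\{\frac{T^2}{4R},\ \frac{NT}{8}\Big\}.$$

Since $T\ge c_1K/(2\lambda)$, the claim follows. ■

**Remark.** Since $\sqrt NK\le N+\min\{K^2,NK\}$, Theorems 3.1 and 3.4 alone determine $\mathcal C_1$ up to logarithmic factors. For general $R$ we also use [19, Theorem 3.1]. It states that, for individually $L$-smooth components in unrestricted dimension and $K$ above an absolute constant, every randomized method with success probability $2/3$ needs $\Omega(N+\sqrt NK)$ evaluations, even with free addressing. Together these results give (2).

The next theorem shows that a sampling scheme needs about $K/\lambda$ random bits before it can save more than a logarithmic factor. Suppose the workers are visited one at a time along an infinite sequence $\omega$. During a visit, the master may evaluate the visited worker at any number of points, with at most $2^{NK}$ evaluations in the whole run.

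**Theorem 3.5.** *Let $N\ge8$, and suppose that $\omega$ always belongs to a fixed family $\Omega$ of at most $2^{T/2}$ sequences. A method that succeeds with probability $2/3$ on every instance, in every dimension, makes at least $NT/64$ visits in some run. In particular, this holds for repeated passes through a single random permutation whenever $T\ge2N\log_2N$.*

*Proof.* For $\omega\in\Omega$, let $\operatorname{pos}(\omega,\emptyset)=1$. Let $\operatorname{pos}(\omega,vi)$ be the first position, not before $\operatorname{pos}(\omega,v)$, at which $\omega$ equals $i$, and let it be infinite if there is none.

The *window* of $(\omega,v)$ consists of the workers in the $\lfloor N/8\rfloor$ positions starting at $\operatorname{pos}(\omega,v)$. It is empty if that position is infinite. Call the step from $v$ to $vi$ *short* for $\omega$ if $i$ is in this window. Give $\omega$ the weight $4^s$, where $s$ is its number of short steps along $v$.

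For each worker, consider the fraction of the total weight whose window contains that worker. These fractions sum to at most $N/8$. Let $U_v$ consist of the $\lceil N/2\rceil$ workers with the smallest fractions. Each of them has fraction at most $1/4$, so an admissible step multiplies the total weight by at most $7/4<2$.

After $T$ admissible steps, every $\omega$ therefore satisfies $4^s\le2^{T/2}2^T$. At least $T/4$ steps are not short, and each of them advances the position by at least $\lfloor N/8\rfloor\ge N/16$. A run that contains the admissible sequence $v$ makes at least $\operatorname{pos}(\omega,v)$ visits. Theorem 3.3 now gives the claim. ■

## 4 The hard instances

We prove Theorem 3.3, assuming $T\ge1$. The instance is a tree whose branches are the admissible sequences.

In branch $v$, each worker of $U_v$ holds many secret coordinates, called tokens. Most of a worker's tokens are widely shared, so that the mean gradient is large. To advance, the master must place mass on long tuples of tokens that it has seen. These tuples are built in $O(\lambda)$ layers, each of which doubles their length.

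Every long tuple ranks the workers by how many of its tokens they hold. The winner is very likely to be a worker whom the master has consulted in this branch. An election among the tuples then opens branch $vi$ only for such workers $i$.

The election needs care. A few tuples are won by unconsulted workers. If this had any effect on the function, however small, exact gradients would expose those tuples.

### 4.1 A smooth election

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. We use the standard fact that a nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $(g')^2\le2Cg$.

For a $C^2$ curve $a(s)$ of nonnegative vectors, defined on an open interval, write $|a|=\sum_wa_w$ and

$$\mathcal I(a)=\sum_w\Big(|\ddot a_w|+\frac{\dot a_w^2}{a_w}\Big).$$

Here $0/0=0$. Note that $a_w=0$ forces $\dot a_w=0$. All inequalities below hold pointwise in $s$.

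**Lemma 4.1.** *For nonnegative $C^2$ curves $a$ and $b$:*

(i) *$\mathcal I(Xa)\le\xi\,\mathcal I(a)$ for a fixed nonnegative matrix $X$ with column sums at most $\xi$;*

(ii) *$\mathcal I(a\otimes b)\le3\big(|b|\,\mathcal I(a)+|a|\,\mathcal I(b)\big)$;*

(iii) *$|a|\,\mathcal I(a/|a|)\le12\,\mathcal I(a)$ where $|a|>0$;*

(iv) *if $a$ is scalar and $\theta>0$, then $\mathcal I(\psi(a/\theta))+\mathcal I(1-\psi(a/\theta))\le C\mathcal I(a)/\theta$ and $\mathcal I(a\psi(a/\theta))\le C\mathcal I(a)$.*

*Proof.* Part (i) follows from the triangle and Cauchy–Schwarz inequalities. For (ii), apply the product rule to each entry and use $2|\dot a\dot b|\le b\dot a^2/a+a\dot b^2/b$. For (iii), apply (ii) with $b=1/|a|$, noting that $\mathcal I(1/|a|)\le3\mathcal I(a)/|a|^2$.

For (iv), the derivatives of $\psi(a/\theta)$ vanish unless $\theta\le a\le2\theta$, and $(\psi')^2\le C\min\{\psi,1-\psi\}$. This gives the first bound, and (ii) then gives the second. ■

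Consider a set $U$ of at most $N$ candidates and a finite set of ballots, each carrying a strict ranking of $U$. The *winner* of a ballot is its top candidate. The following lemma is a smooth version of runoff voting.

**Lemma 4.2.** *There is $\eta=\eta(N)>0$ with $\log(1/\eta)\le CN^6$ for which the following holds. For every nonempty $S\subseteq U$ there is a smooth map $A^S$, from probability vectors $p$ on the ballots to probability vectors on $U$, such that:*

(a) *$A^S(p)$ is supported on $S$, and the map $A^S$ depends on the rankings only through their restrictions to $S$;*

(b) *$A^U(p)=A^S(p)$ whenever the ballots whose winner lies outside $S$ have mass at most $\eta$;*

(c) *$\mathcal I(A^U(p))\le6\,\mathcal I(p)$ along every $C^2$ curve of probability vectors.*

*Proof.* For $B\subseteq U$, let $F^B(p)$ be the tally obtained by giving the mass of each ballot to its best candidate in $B$. Put $F^\emptyset=0$. For a vector $y\in\mathbb R^U$ and a threshold $\theta>0$, define

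$$Z(p,y,\theta)=E\,F^B(p),$$

where $B$ contains each $i$ independently with probability $\psi(y_i/\theta)$.

Let $W=C_2N^4$, with an integer constant $C_2$ fixed below. Take the thresholds $(20N)^{-l}$ for $1\le l\le(N+1)W$. List them in increasing order, and cut the list into groups $\Theta_1,\dots,\Theta_{N+1}$ of size $W$. Let $\eta$ be one tenth of the smallest threshold. Define

$$y^0=F^S(p),\qquad y^\nu=\frac1W\sum_{\theta\in\Theta_\nu}Z(p,y^{\nu-1},\theta),\qquad A^S(p)=y^{N+1}.$$

By induction, $y^\nu$ is a probability vector supported on $S$. Indeed, some entry of $y^{\nu-1}$ is at least $1/N\ge2\theta$, so $B$ is surely a nonempty subset of $S$. This proves (a).

Let $\theta\in\Theta_\nu$. By another induction, a candidate with $F^S_i(p)\ge2\theta$ surely belongs to $B$ at $\theta$ and at all smaller thresholds, and keeps its original ballots. The remaining ballots have mass at most $2N\theta$. Hence $\|Z(p,y^{\nu-1},\theta)-F^S(p)\|_\infty\le2N\theta$. Applying this to the previous group gives

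$$\|y^{\nu-1}-F^S(p)\|_\infty\le\theta/10\qquad\text{for all }\theta\in\Theta_\nu. \tag{4}$$

Put $t=F^U(p)$, and call $\theta$ *occupied* if some $t_i$ lies in $[\theta/2,3\theta]$. Each candidate occupies at most one threshold. So some group $\Theta_\nu$ contains no occupied threshold.

Under the hypothesis of (b), $\|F^S(p)-t\|_\infty\le\eta$. By (4), the recursions for $S$ and for $U$ both satisfy $\|y^{\nu-1}-t\|_\infty\le\theta/5$ for every $\theta$ in this group. Both therefore use the deterministic set $B=\{i:t_i>3\theta\}$. They produce the same $y^\nu$ and agree from then on. This proves (b).

For (c), fix a point of the curve and write $y=y^{\nu-1}$. If $\theta\in\Theta_\nu$ is not occupied at this point, then (4) shows that $B$ is deterministic and locally constant. In that case $\mathcal I(Z)\le\mathcal I(p)$.

If $\theta$ is occupied, split the ballots into two fixed sets. The first contains the ballots whose winner $i$ has $t_i>3\theta$ at our point. Locally, these ballots surely go to their winners. The second set carries a vector $p'$ with $|p'|\le3N\theta$ at our point.

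The contribution of $p'$ to $Z$ is the image of $b\otimes p'$ under a nonnegative matrix with column sums at most one, where $b$ is the law of $B$. This law is a product of at most $N$ Bernoulli laws. Applying (ii) along a balanced binary tree, and then (iv), gives $\mathcal I(b)\le CN^2\mathcal I(y)/\theta$. By (i) and (ii),

$$\mathcal I(Z)\le3\,\mathcal I(p)+CN^3\,\mathcal I(y).$$

At most $N$ thresholds are occupied, so $\mathcal I(y^\nu)\le3\mathcal I(p)+(CN^4/W)\,\mathcal I(y^{\nu-1})$. Choose $C_2$ to make the last coefficient at most $1/2$. Since $\mathcal I(y^0)\le\mathcal I(p)$, claim (c) follows by induction. ■

### 4.2 Construction

A *branch* is an admissible sequence of length less than $T$. There are at most $N^T$ branches. Put $u=\lceil N/2\rceil$ and $\chi=\sum_{a=1}^u1/a$, and let

$$\Gamma=10^5,\qquad\delta=\tfrac14N^{-T},\qquad\beta_0=\Gamma\chi,\qquad\beta_{j+1}=\Gamma\beta_j^2/\delta^2 .$$

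Let $J$ be the smallest nonnegative integer with

$$(2^{NK}+1)\,N^{T+1}\,\eta^{-1}\exp(-2^{J+1}/N^4)\le0.01. \tag{5}$$

Since $T\le K$, we have $J+1\le C\lambda$, with $C$ independent of $c_1$.

**Tokens.** Each branch $v$ has $M$ tokens $\tau=1,\dots,M$. Their sets of holders $H_{v,\tau}\subseteq U_v$ are independent and nonempty, with law

$$P(H_{v,\tau}=H)=\frac1\chi\int_0^1s^{|H|-1}(1-s)^{u-|H|}\,ds. \tag{6}$$

This is the feature law of the Indian buffet process [10]. The size of the set equals $a$ with probability $1/(\chi a)$. So a given worker of $U_v$ holds a token with probability $1/\chi$, and a token has at least $u/2$ holders with probability at least $1/(2\chi)$.

Choose $M\ge2\cdot4^J\beta_J^2/\delta^2$ large enough that, by Chebyshev's inequality, the following condition holds with probability at least $0.99$.

**C 1.** *In every branch, each worker holds at most $2M/\chi$ tokens, and at least $M/(4\chi)$ tokens have $u/2$ or more holders.*

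**Layers and nodes.** There are $T(J+1)$ layers $\ell=(d,j)$, with $0\le d<T$ and $0\le j\le J$, in lexicographic order. The *nodes* of layer $(d,j)$ are the pairs $w=(v,b)$, where $v$ is a branch of length $d$ and $b$ is an ordered tuple of $2^j$ distinct tokens.

In layer $(d,J)$ we regard each tuple as a ballot. It ranks $U_v$ by the number of its tokens that each worker holds, with ties broken by index.

Let $n_*$ be the total number of nodes, and put $\zeta=(8n_*)^{-1/2}$. Each layer has its own block of $D$ coordinates, where $D$ is chosen in Section 4.4. The nodes of a layer are placed in its block by a uniformly random injection, independently of everything else. For a vector $z$, we write $z_w$ for the coordinate of node $w$.

**Masses.** In layer $\ell=(d,j)$, put $\bar m_j=\beta_jM^{-2^j}$ and define

$$m_w=\psi(z_w/\zeta)\,\frac{\bar m_jz_w^2}{\bar m_j+z_w^2},\qquad V_\ell=\sum_{w\in\ell}m_w .$$

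The mass $m_w$ is nondecreasing in $z_w$, is at most $\bar m_j$, and vanishes for $z_w\le\zeta$. Its second derivative is bounded by an absolute constant. Hence $\mathcal I(m)\le C\|\dot z\|^2$ along any line in the block. Also,

$$\min\{(z_w^+)^2,\bar m_j\}\le2m_w+4\zeta^2. \tag{7}$$

Let $m_v$ be the part of the layer's mass vector that belongs to branch $v$. Put

$$q_v=\frac{|m_v|}{V_\ell},\qquad p_v=\frac{m_v}{|m_v|},\qquad a_v=\Gamma\,\psi(V_\ell)\,q_v\,\psi(q_v/\delta).$$

Any expression containing the factor $a_v$ is defined to be zero when $V_\ell\le1$ or $q_v\le\delta$.

**Targets.** Each node has a target $\pi_w\ge0$. In the first layer, $\pi_w=\Gamma\chi/M$. In every other layer the targets are computed from the quantities $a_v$ and $p_v$ of the preceding layer:

$$\pi_{(v,bb')}=a_v\,p_v(b)\,p_v(b')\quad\text{in layer }(d,j+1),$$

$$\pi_{(vi,\tau)}=a_v\,A^{U_v}_i(p_v)\,\frac\chi M\quad\text{in layer }(d+1,0).$$

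Here $bb'$ is the concatenation of two disjoint tuples of length $2^j$. The targets are smooth functions of the masses.

Worker $i$ *pushes* a node in a layer $(d,0)$ if it holds the corresponding token. Every worker pushes every node of the other layers. A node is *heavy* if at least $N/4$ workers push it.

**Lemma 4.3.** *Let C1 hold and fix a layer. Let $m$ be the mass vector of the preceding layer, if there is one, and let $\pi^i$ be the vector of targets of the nodes that worker $i$ pushes.*

(a) *We have $|\pi^i|\le2\Gamma$. Moreover, $\mathcal I(\pi^i)\le C_3\mathcal I(m)$ along every nonnegative $C^2$ curve $m$, and $\|\partial\pi^i/\partial m_w\|_1\le C_3$.*

(b) *For every $z$, all targets of a layer $(d,j)$ are at most $\bar m_j$.*

(c) *If the layer is the first one, or if $z$ gives $|m|\ge2$, then the targets of the heavy nodes sum to at least $\Gamma/8$.*

*Proof.* For the first layer everything follows directly from C1. Consider a later layer.

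(a) If $|m|<1$, the targets vanish locally. Otherwise Lemma 4.1(i) and (iii) give $\mathcal I(q)+\sum_vq_v\mathcal I(p_v)\le C\mathcal I(m)$, where branches with $q_v=0$ are omitted. Parts (ii) and (iv) then give $\mathcal I(a)\le C\mathcal I(m)$.

Let $o_v$ be $p_v\otimes p_v$ or $A^{U_v}(p_v)$, according to the layer. In both cases $o_v$ is a probability vector with $\mathcal I(o_v)\le6\mathcal I(p_v)$. Since $a_v\le\Gamma q_v$,

$$\sum_v\mathcal I(a_vo_v)\le3\sum_v\big(\mathcal I(a_v)+a_v\mathcal I(o_v)\big)\le C\mathcal I(m).$$

By C1, $\pi^i$ is the image of $(a_vo_v)_v$ under a nonnegative matrix with column sums at most $2$. This gives the first two claims. For the third, apply the second at $s=0$ to the curve that adds $s^2/2$ to the entry $m_w$.

(b) In a layer $(d,0)$ the targets are at most $\Gamma\chi/M=\bar m_0$. If $a_v>0$ in layer $(d,j)$, then $|m_v|\ge\delta$, so $p_v(b)\le\bar m_j/\delta$. The targets of layer $(d,j+1)$ are thus at most $\Gamma\bar m_j^2/\delta^2=\bar m_{j+1}$.

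(c) If $|m|\ge2$, then $\sum_va_v\ge\Gamma(1-2\delta N^T)=\Gamma/2$. For a layer $(d+1,0)$ the claim now follows from C1.

For a layer $(d,j+1)$, at most $4^jM^{2^{j+1}-1}$ pairs of tuples share a token. When $a_v>0$, their mass under $p_v\otimes p_v$ is at most $4^j\beta_j^2/(\delta^2M)\le1/2$. All other pairs form heavy nodes, so the sum is at least $\Gamma/4$. ■

**The functions.** For $\pi\ge0$ and scalar $z$, let

$$\kappa(\pi,z)=\frac{\pi z}{\sigma},\qquad\sigma=\sqrt{\pi+z^2+\zeta^2}.$$

Direct differentiation gives $\kappa_z=\pi(\pi+\zeta^2)/\sigma^3$ and

$$|\kappa|\le\pi,\quad|\kappa_\pi|\le1,\quad0\le\kappa_z\le\sqrt\pi,\quad|\kappa_{zz}|\le3,\quad|\kappa_{\pi z}|\le\frac2\sigma,\quad|\kappa_{\pi\pi}|\le\frac1{\sigma^2}. \tag{8}$$

Moreover, $\kappa_z\ge\sqrt\pi/6$ when $\pi\ge\zeta^2$ and $|z|\le\sqrt\pi$.

Fix a smooth nondecreasing function $\varphi$ that equals $C_3V$ for $V\in[0,2]$ and is constant for $V\ge3$. Define

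$$G_i(z)=\sum_\ell\varphi(V_\ell)+\sum_{w\text{ pushed by }i}\kappa(\pi_w,z_w).$$

Let $r$ be a smooth radial map of $\mathbb R^D$ that is the identity on the ball of radius $r_0$ and satisfies $\|r\|\le2r_0$. We take its first derivative to be bounded by $1$ and its second derivative by $C$. The absolute constant $r_0$ is fixed below. Applying $r$ separately to each block, we set

$$f_i(x)=\tfrac12\|x\|^2-G_i(r(x)). \tag{9}$$

### 4.3 Smoothness and stationary points

**Lemma 4.4.** *Let C1 hold. For a suitable $r_0$, each function (9) has a $C_4$-Lipschitz gradient, vanishes at $0$, and is bounded from below by $-C_4T(J+1)$. If $\|\nabla f(x)\|\le1$, then $V_\ell>2$ at $z=r(x)$ for every layer $\ell$.*

*Proof.* Let $z$ move along a line. By (8), the second derivative of $\kappa(\pi_w,z_w)$ is at most $|\ddot\pi_w|+3\dot\pi_w^2/\pi_w+5\dot z_w^2$ in absolute value. For $\varphi(V_\ell)$ we use $|\ddot V_\ell|\le\mathcal I(m)$ and $\dot V_\ell^2\le V_\ell\,\mathcal I(m)$, together with the fact that $\varphi$ is constant beyond $3$.

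By Lemma 4.3(a), the terms of layer $\ell$ therefore have second derivative at most $C(\|\dot z^{\ell-1}\|^2+\|\dot z^\ell\|^2)$ in absolute value, where superscripts denote blocks. Summing over $\ell$ gives $\|\nabla^2G_i\|\le C$.

Next, $\sum_w\kappa_z^2\le2\Gamma$ over the pushed nodes of a layer, and $\|\dot\pi^i\|_1^2\le2\Gamma\,\mathcal I(\pi^i)$. With the bound on $\dot V_\ell$, this shows that each block of $\nabla G_i$ has norm at most an absolute constant $C_5$. Set $r_0=C_5+2$.

The chain rule now bounds $\|\nabla^2f_i\|$, because the term involving second derivatives of $r$ is block diagonal. The claims on function values follow from $\kappa(\pi,0)=0$ and $|\kappa|\le\pi$.

Suppose that $e=\nabla f(x)$ has norm at most $1$. Each block of $x$ then has norm at most $C_5+1$. So $r$ is the identity near $x$, and $z=x$. Assume, for a contradiction, that $\ell=(d,j)$ is the first layer with $V_\ell\le2$. For a node $w$ of this layer,

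$$e_w=z_w-(C_3+\xi_w)\frac{dm_w}{dz_w}-\phi_w\,\kappa_z(\pi_w,z_w).$$

Here $\phi_w$ is the fraction of workers that push $w$, and $\xi_w$ is the derivative with respect to $m_w$ of the next layer's averaged $\kappa$-terms. Lemma 4.3(a) and (8) give $|\xi_w|\le C_3$. Therefore

$$z_w+|e_w|\ge\phi_w\,\kappa_z(\pi_w,z_w)\ge0 .$$

Let $w$ be heavy, with $\pi_w\ge\zeta^2$. We claim that $z_w^++|e_w|\ge\sqrt{\pi_w}/24$. If $|z_w|\le\sqrt{\pi_w}$, this follows from the lower bound on $\kappa_z$. If $z_w>\sqrt{\pi_w}$, it is immediate. If $z_w<-\sqrt{\pi_w}$, it follows from $|e_w|\ge-z_w$.

Using $\pi_w\le\bar m_j$ and (7), we obtain

$$\pi_w\le1152\,(2m_w+4\zeta^2+e_w^2).$$

This also holds when $\pi_w<\zeta^2$. Summing over the heavy nodes gives at most $1152\,(4+\frac12+1)<\Gamma/8$, which contradicts Lemma 4.3(c). ■

### 4.4 What the master learns

Fix the random input of the method, so that it becomes deterministic. Treat its output as the point of one more round, in which no worker replies. For now we do not condition on C1.

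We maintain sets $S_v\subseteq U_v$, all initially empty. The empty sequence is always *open*, and $vi$ is open if $i\in S_v$. At the end of round $k$, we add $\mathcal N_k\cap U_v$ to $S_v$ for every branch $v$ that was open at the start of that round. By induction, an open sequence is admissible, and its workers have replied in strictly increasing rounds.

A node $(v,b)$ is *known* if every token in $b$ has a holder in $S_v$. The *revealed information* consists of the sets $S_v$, all intersections $H_{v,\tau}\cap S_v$, and the positions of the known nodes.

We now define a simulated run. In round $k$, worker $i$ answers with the value and gradient of a function $\tilde f_i$. This function is defined as in (9), with two changes, both referring to the start of the round:

- the masses of unknown nodes are set to zero;
- each map $A^{U_v}$ is replaced by $A^{S_v}$. If $S_v$ is empty, then $m_v=0$ and no map is needed.

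For $i\in\mathcal N_k$, the function $\tilde f_i$ is determined by the information revealed at the end of round $k$. To see this, note that a node formed by concatenating known tuples is known. By Lemma 4.2(a), the maps $A^{S_v}$ are determined by the revealed intersections, and they give positive targets only to tokens of open branches. Those among these tokens that worker $i$ pushes are known by the end of the round. All other $\kappa$-terms vanish identically.

In the simulated run, the point $x_k$ and the set $\mathcal N_k$ are thus functions of the information revealed earlier. Conditioning on the history up to round $k$ amounts to fixing the revealed intersections and positions. Under this conditioning the sets $H_{v,\tau}$ remain independent, each with law (6) conditioned on its intersection with $S_v$. The unknown nodes are placed uniformly among the unrevealed coordinates of their blocks.

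**Lemma 4.5.** *For $D$ large enough, the following holds with probability at least $0.98$. The real and simulated runs coincide, and at the point of every round, including the output, all unknown nodes have zero mass.*

*Proof.* Consider two conditions at $z=r(x_k)$ in the simulated run.

**M1** Every unknown node has $z_w<\zeta$.

**M2** For every branch $v$ with nonzero simulated mass in its layer $(d,J)$, the ballots whose winner lies outside $S_v$ have $p_v$-mass less than $\eta$.

Each block of $z$ has at most $4r_0^2/\zeta^2$ coordinates that are at least $\zeta$. So M1 fails with conditional probability at most $4r_0^2n_*/(\zeta^2(D-n_*))$. Choose $D$ to make this at most $0.01/(2^{NK}+1)$.

For M2, fix a branch $v$ and write $S=S_v$ and $s=|S|$. If $H'\subseteq S$ has size $a\ge1$, summing (6) gives

$$P(H_{v,\tau}\cap S=H')=\frac{(a-1)!\,(s-a)!}{\chi\,s!}.$$

Apply the same formula to $S\cup\{i\}$, where $i\in U_v\setminus S$. It follows that a token with $a\ge1$ holders in $S$ is held by $i$ with conditional probability $a/(s+1)$.

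Now take a known ballot, whose $2^J$ distinct tokens have $a_\tau\ge1$ holders in $S$. Some member of $S$ holds at least $\sum_\tau a_\tau/s$ of these tokens. The number held by $i$ is a sum of independent indicators with mean $\sum_\tau a_\tau/(s+1)$. The two quantities differ by at least $2^J/N^2$. By Hoeffding's inequality and a union bound over $i$, the winner lies outside $S$ with conditional probability at most $N\exp(-2^{J+1}/N^4)$.

The vector $p_v$ is determined by the history. By Markov's inequality and a union bound over branches, M2 fails with conditional probability at most $N^{T+1}\eta^{-1}\exp(-2^{J+1}/N^4)$. By (5), both conditions hold in all rounds with probability at least $0.98$.

Suppose they hold in round $k$. By M1, the unknown nodes have zero real mass in a neighborhood of $x_k$. For a branch with nonzero mass, the strict inequality in M2 persists in a neighborhood, and Lemma 4.2(b) gives $A^{U_v}(p_v)=A^{S_v}(p_v)$ there. For a branch with zero mass, $a_v$ vanishes in a neighborhood.

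Hence $f_i=\tilde f_i$ near $x_k$, so their values and gradients agree. The runs coincide by induction on $k$. ■

*Proof of Theorem 3.3.* Condition the construction on C1. The event of Lemma 4.5 still has probability at least $1-0.02/0.99>0.9$.

On this event, suppose the output satisfies $\|\nabla f\|\le1$. By Lemma 4.4, some node of the last layer has positive mass, and this node must be known. So $S_v\neq\emptyset$ for a branch $v$ of length $T-1$. There is then an open sequence of length $T$, which is the required admissible sequence.

Finally, replace $f_i(x)$ by

$$\frac{C_4\varepsilon^2}{L}\,f_i\Big(\frac{Lx}{C_4\varepsilon}\Big).$$

The gradients become $L$-Lipschitz, and the gradient threshold $1$ becomes $\varepsilon$. The initial gap is at most $C_4^2\varepsilon^2T(J+1)/L$. Since $J+1\le C\lambda$, this is at most $\Delta$ when $c_1$ is small enough. The numbers $M$, $n_*$ and $D$ can all be taken below $\exp((NK)^C)$. Averaging over the random input of the method completes the proof. ■

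## 5 Conclusion

For smooth nonconvex finite sums in unrestricted dimension, we determined, up to logarithmic factors, the optimal cost of variable sample size methods as a function of the number of draws. At high accuracy, nested samples and a single shuffle offer only logarithmic worst-case savings over the full sample. Drawing the active set anew, as the master-worker framework of [4] does, is therefore necessary for polynomial savings in this regime.

Several questions remain open. Our hard instances have exponential dimension, whereas Theorem 3.2 only shows that a dimension of about $\sqrt N$ is needed for a lower bound of order $NK$. The complexity between these extremes is unknown, and so are the exact logarithmic factors in (2). The results concern the best method in each model and give no upper bound for the particular feedback rule of [4]. It would also be interesting to find the analogue of (2) for convex components.
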